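# AN EXACT CHANNEL BUDGET FOR AUGMENTATION PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With unlimited data, augmentation channels identify the background once their changes span it. We determine what replaces this rank condition when sample size is proportional to dimension. For Gaussian portfolios with arbitrary background spectra and generic orientations, each channel has an *effective coverage* $c_e(R)\in[0,1]$ at target risk $R$. Risk $R$ is asymptotically attainable if and only if these coverages sum to at least one. The converse applies to every estimator. A spectral method attains the limit by filtering each channel's covariance before adding them, and for complete tuples it needs no knowledge of the background spectra. For many small channels we obtain the optimal risk in closed form and the optimal division of observations between sources and views. In that regime, every method based on pooled covariances, including Adaptive Invariance PCA, needs more sources by a factor of order at least the number of channels.

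## 1 INTRODUCTION

An augmentation rule, or *channel*, usually changes only part of the nuisance background of an example, or *source*. Several channels must then be combined to isolate the signal. Anonymous (2027) made this precise in a linear model: if each channel changes $r$ of $m$ background directions, complete coverage requires $b\ge 1+\lceil m/r\rceil$ channels. That work also introduced Adaptive Invariance PCA (AIPCA) and computed its risk in proportional dimensions.

These two results concern different situations. The channel budget treats complementary channels but ignores sampling error. The risk formula includes sampling error, but concerns one family of estimators, in a model where any two views already cover the background. Neither says how many complementary channels are needed with a given number of sources, or how best to combine them.

We answer both questions for generically oriented portfolios. The budget remains an exact additive law, with each rank fraction $r/m$ replaced by a smaller quantity computed from that channel alone.

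**Contributions.** First, we determine the limiting Bayes risk (Theorem 3.2). Risk $R<1$ is attainable exactly when
$$\sum_e c_e(R)\ge 1 .$$
In particular, nontrivial recovery is possible exactly when $\sum_e\chi_e^2/(1+\chi_e^2)>1$. Here $\chi^2_e$ is the chi-square divergence of channel $e$'s signal-weighted sample spectrum from its unweighted spectrum. The background may have rank proportional to dimension and any bounded spectrum. No edge regularity is assumed.

Second, we give a spectral estimator that attains this risk (Theorem 4.1). It answers the question of how strongly to suppress each observed direction: the correct penalty is the ratio of the two spectral densities.

Third, for small channels we compute the risk explicitly (Theorem 5.1). This solves, in that regime, the source-versus-view allocation problem raised by Anonymous (2027). We also prove that pooling the channels loses an unbounded factor in sample size (Theorem 5.2).

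### 1.1 Related work

PCA++ (Wu et al., 2025) and AIPCA give exact risks for particular contrastive estimators. Our model is also a version of partial common principal components (Flury, 1987). Recent shared-subspace theory treats low-rank individual components (Yang & Ma, 2025; Song et al., 2026; Yoon et al., 2026). Sharp multiview thresholds are known for finite-rank spiked models (Du et al., 2026; Yang et al., 2026). Here every channel carries an unknown nuisance with order $d^2$ parameters, which cannot be estimated consistently.

For a single spiked matrix with rotationally invariant noise, Barbier et al. (2024) and Chen et al. (2026) predict the Bayes risk by the replica method. Dudeja et al. (2024) prove optimality within a class of iterative algorithms. Their denoiser is built from the analogue of our density ratio, and their state evolution uses the integrals behind our $c_e$. We obtain a converse over all estimators by integrating by parts under the posterior.

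Three further ideas have precedents. Reeves (2017) proposed an additivity principle for information in rotationally invariant networks. Adding precisions and subtracting repeated copies of the prior is the committee rule of Tresp (2000). The operator inequality in Appendix C.3 is in the style of Lehner's (1999) norm formulas.

**Notation.** For rank-$k$ projectors, $\ell(\widehat P,P)=\|\widehat P-P\|_{\mathrm F}^2/2$, and *risk* means $\mathbb E\,\ell(\widehat P,P)/k$. Risk one is no better than guessing. The Stieltjes transform of a measure $\mu$ is $m_\mu(z)=\int(x-z)^{-1}\mu(dx)$. Functions of symmetric matrices act on eigenvalues.

## 2 MODEL SETUP

Let $U\in\mathbb R^{d\times k}$ be an orthonormal signal basis, and put $P=UU^{\mathrm T}$ and $\Pi=I-P$. Suppose source $i\le n$ supplies the views
$$x_i^{(f)}=\sqrt a\,Uz_i+B_b\,g_{ib}+\sum_{e=1}^{b-1}w_{fe}B_e\,g_{ie}+\varepsilon_i^{(f)},\qquad f=1,\dots,b.\tag{1}$$
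The factors $z_i,g_{ie}$ are independent standard Gaussian vectors, and $U^{\mathrm T}B_e=0$. The columns of the known design $(w_{fe})$ are orthonormal and sum to zero. The isotropic Gaussian noise has a shared part of variance $v_0$ and a view-specific part of variance $v>0$. Thus $B_b$ is persistent background, while $B_1,\dots,B_{b-1}$ are different changing backgrounds. This is a case of model (1) of Anonymous (2027).

The contrasts $\sum_f w_{fe}x_i^{(f)}$ and the source mean determine the tuple. They are independent, with covariances
$$\Sigma_e=vI+B_eB_e^{\mathrm T}\quad(e<b),\qquad \Sigma_b=aP+B_bB_b^{\mathrm T}+(v_0+v/b)I .$$
The data therefore split into $b$ independent samples that share the eigenspace $P$. We call each one a *record*. Our results hold for a wider class of records.

**Assumption 2.1 (Generic portfolio).** Fix $k\ge1$ and the number $L$ of records, and let $d\to\infty$. The basis $U$ is uniformly distributed. Given $U$, let
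$$\Theta_e=\theta_eP+O_e\Lambda_eO_e^{\mathrm T},\qquad e=1,\dots,L,$$
where the $O_e$ are independent uniform isometries from $\mathbb R^{d-k}$ onto $\mathrm{range}(\Pi)$. The deterministic diagonal matrices $\Lambda_e$ have bounded norms and convergent spectral distributions. Record $e$ consists of a fixed number of matrices $X_{ej}\in\mathbb R^{d\times n_{ej}}$. Given $U$ and the $\Theta_e$, all columns are independent, and those of $X_{ej}$ have law $N(0,\Sigma_{ej})$ with
$$\Sigma_{ej}^{-1}=\alpha_{ej}I+\gamma_{ej}\Theta_e .$$
The scalars $\theta_e,\alpha_{ej},\gamma_{ej}$ are fixed, and each $n_{ej}/d$ has a limit in $(0,\infty)$. The spectra of the $\Sigma_{ej}$ stay in a compact subset of $(0,\infty)$.

A *one-sample record* has a single matrix, with $\Theta_e=\Sigma_e^{-1}$. Model (1) consists of such records when the $B_e$ have independent uniform orientations in $\mathrm{range}(\Pi)$.

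Two-sample records cover the sign-flip pairs of Anonymous (2027, Appendix B), with generically oriented blocks $P_e$ and one named pair per source. Both views then have covariance $\sigma^2I$. Their normalized difference and sum are independent, with covariances $vI+\tau P_e$ and $(2\sigma^2-v)I-\tau P_e$. Both inverses are affine in $\Theta_e=P_e$.

The likelihood of record $e$ is proportional to $\exp\{-\tfrac d2\operatorname{tr}(\Theta_eY_e)\}$, where
$$Y_e=\frac1d\sum_j\gamma_{ej}X_{ej}X_{ej}^{\mathrm T}.$$
For a one-sample record, $Y_e$ is a multiple of the sample covariance.

## 3 FROM RANK COVERAGE TO EFFECTIVE COVERAGE

### 3.1 The coverage of one record

Each record has an unweighted and a signal-weighted limiting spectrum. For bounded continuous $\varphi$, they are defined by
$$\frac1d\operatorname{tr}\varphi(Y_e)\xrightarrow{p}\int\varphi\,d\mu_e,\qquad U^{\mathrm T}\varphi(Y_e)U\xrightarrow{p}\Big(\int\varphi\,d\nu_e\Big)I_k.\tag{2}$$
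Let $h_e=d\mu_e/d\nu_e$. This ratio is large at eigenvalues whose eigenvectors carry little signal. Call the record *informative* if $\mu_e\ne\nu_e$.

The function $t\mapsto\int(h_e+t)^{-1}d\mu_e$ decreases on $(0,\infty)$ from $R_e=\nu_e(h_e>0)$ to zero. Let $t_e(R)$ be its inverse for $R<R_e$, and set $t_e(R)=0$ for $R\ge R_e$. The *effective coverage* is
$$c_e(R)=1-\frac{R\,t_e(R)}{1-R},\qquad 0<R<1.\tag{3}$$

**Proposition 3.1 (Effective coverage).** Under Assumption 2.1, the limits (2) exist and are compactly supported, $\mu_e\ll\nu_e$, and $h_e\in L^2(\nu_e)$. The function $c_e$ is continuous and nondecreasing, with
$$c_e(0+)=0,\qquad c_e(1-)=\frac{\chi_e^2}{1+\chi_e^2},\qquad \chi_e^2=\int h_e^{-1}d\nu_e-1\in[0,\infty].$$
It is strictly increasing on $(0,R_e)$ for an informative record, and zero otherwise. If a limiting fraction $1-p$ of the eigenvalues of $\Lambda_e$ equal $\theta_e$, then $c_e\le p$.

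The fraction is read as one when $\chi_e^2=\infty$. The last assertion says that a channel cannot cover more than the fraction of directions it changes.

### 3.2 The channel budget

**Theorem 3.2 (Exact channel budget).** Under Assumption 2.1, suppose at least two records are informative. Then
$$\lim_{d\to\infty}\ \inf_{\widehat P}\ \frac{\mathbb E\,\ell(\widehat P,P)}{k}=R_*,\qquad R_*=\inf\Big\{R\in(0,1):\sum_{e=1}^Lc_e(R)\ge1\Big\},\tag{4}$$
with $\inf\emptyset=1$. The first infimum is over all rank-$k$ projector estimators, which may use the raw data and all deterministic model parameters. In particular,
$$R_*<1\quad\Longleftrightarrow\quad\sum_{e=1}^L\frac{\chi_e^2}{1+\chi_e^2}>1.\tag{5}$$

The value of a channel thus does not depend on which other channels are present. In model (1), the variance of the source means enters as one more term of the same sum.

Condition (5) connects two known thresholds. If the source means are uninformative and each contrast changes a fraction $p$ of directions, it forces $(b-1)p>1$, the asymptotic rank budget. If instead $\Sigma_e=I+\delta_eP$ and $d/n_e\to y_e$, then $h_e$ is linear and $c_e(1-)=\min\{1,\delta_e^2/y_e\}$. This gives the transition of Baik et al. (2005).

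Two informative records are needed. In a single record, the signal eigenvalue could have multiplicity $\lfloor\sqrt d\rfloor$. That prevents recovery without changing $\mu_e$ or $\nu_e$.

## 4 COVERAGE PCA

For $\eta>0$, define the smoothed filter
$$h_e^\eta(x)=\frac{\operatorname{Im}m_{\mu_e}(x+i\eta)}{\operatorname{Im}m_{\nu_e}(x+i\eta)},$$
and set $G_e=h_e^\eta(Y_e)$. *Coverage PCA* returns the projector $\widehat P_\eta$ onto the bottom $k$ eigenvectors of
$$H=\sum_{e=1}^LG_e-(L-1)I.\tag{6}$$

For a one-sample record, the filter can be computed from data. Let $\widehat S_e$ be the sample covariance, $y_e=d/n_e$, and $v_e$ the variance of a signal direction in that record. With $z=x+i\eta$, put
$$\widehat m(z)=\frac1d\operatorname{tr}(\widehat S_e-z)^{-1},\quad \zeta(z)=z-v_e\{1-y_e-y_ez\widehat m(z)\},\quad \widehat h_e^\eta(x)=\frac{|\zeta(z)|^2\operatorname{Im}\widehat m(z)}{\operatorname{Im}\zeta(z)}.\tag{7}$$

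**Theorem 4.1 (Attainment).** Under the conditions of Theorem 3.2,
$$\lim_{\eta\downarrow0}\ \limsup_{d\to\infty}\ \mathbb E\,\ell(\widehat P_\eta,P)/k=R_* .$$
This remains true when $G_e=\widehat h_e^\eta(\widehat S_e)$ is used for the one-sample records.

The method takes $L+1$ eigendecompositions. In model (1) it requires $k$, the noise floor $v$, and the signal variance of the source means. It requires neither the ranks nor the spectra of the backgrounds.

The proof explains why (6) is optimal. After the nuisance orientations are integrated out, the gradient of the log posterior is approximately $-d\,\Pi HU$. Integration by parts then shows that the posterior mean of $P/k$ behaves like $H^{-1}/d$ away from the near-kernel of $H$. That part is spread over too many directions to be estimated, and its total mass is $R_*$. The remaining mass lies on $k$ isolated eigenvectors.

## 5 RISK WITH MANY SMALL CHANNELS

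Consider model (1) with $v=1$ and $B_eB_e^{\mathrm T}=\tau P_e$ for $e<b$. Here $\tau>0$, and the $P_e$ are independent uniform rank-$r$ projectors in $\mathrm{range}(\Pi)$. Take $B_bB_b^{\mathrm T}=a\Pi$, so that source means cannot distinguish signal from persistent background. Let $r/d\to p\in(0,1)$ and $d/n\to y$.

### 5.1 How many channels and how many sources?

Write
$$s=\frac{(1-y/\tau^2)_+}{1+y/\tau}$$
for the squared overlap with which PCA recovers a single spike of strength $\tau$ (Paul, 2007).

**Theorem 5.1 (Small channels).** After the proportional limit, let $p\to0$ and $(b-1)p\to\omega\in(0,\infty)$, with $y,\tau$ fixed. Then, for $e<b$,
$$\frac{c_e(R)}p\longrightarrow\frac{s^2R}{1-s+sR},\qquad R_*\longrightarrow\begin{cases}\dfrac{1-s}{s(\omega s-1)},&\omega s^2>1,\\[2mm]1,&\omega s^2\le1.\end{cases}\tag{8}$$

**Sampling inflates the budget by $s^{-2}$.** Population coverage is complete once $\omega>1$, but every estimator fails until $\omega>s^{-2}$. For example, $n=d$ and $\tau=3$ give $s=2/3$. Recovery begins at $9/4$ times the rank budget, and six times that budget gives risk $1/6$.

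**Sources and views should grow together.** The number of observations $nb$, in units of $d^2/r$, is $\omega/y$. Put $u=(1-s)/s$. By (8), risk $R$ is reached along the curve
$$\frac nd=\frac{1+\tau+u}{\tau^2u},\qquad \omega=\frac{(1+u)(R+u)}R,\qquad u>0 .$$
Differentiating the product shows that the cheapest design has $u$ equal to the unique positive root of
$$2u^3+(2+\tau+R)u^2=(1+\tau)R.$$
As $R\to0$, the optimal numbers of sources and of views both grow as $R^{-1/2}$.

### 5.2 The cost of pooling

AIPCA is a function of two matrices: the covariance $\widehat D$ of all views, and the average $\widehat S$ of the contrast covariances.

**Theorem 5.2 (Pooled moments are insufficient).** In this model let $k=1$, $\omega=(b-1)p$, and $b-1\ge4y$. There is an absolute constant $C$ such that every estimator depending only on $(\widehat D,\widehat S)$ satisfies
$$\liminf_{d\to\infty}\mathbb E\,\ell(\widehat P,P)\ \ge\ 1-C\{\tau^2(1+\omega)\,p\,(y+y^{-1})\}^{1/4}.$$

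In the example with optimal risk $1/6$, the risk of AIPCA therefore tends to one at every power. The same holds for any rule that selects from a fixed finite grid of powers. For fixed $\tau$ and $\omega>1$, pooled methods need $n/d$ of order at least $d/r$, whereas a constant $n/d$ suffices for Coverage PCA.

## 6 CONCLUSIONS AND DISCUSSIONS

For generic portfolios, coverage and sampling error obey a single law. Each record contributes a computable share, and a target risk is attainable when the shares reach one. Attaining it requires using the channels separately, since pooled covariances can lose all usable information.

The theorem averages over independent orientations. It does not give the optimal risk for designed geometries, such as mutually orthogonal blocks, or for channels confined to a common proper subspace of $\mathrm{range}(\Pi)$. It assumes Gaussian data, signal orthogonal to background, and equal signal variances within each record. We have not proved a convergence rate or given a finite-sample rule for $\eta$.

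## REFERENCES

Anonymous. Adaptive Invariance PCA from augmentation portfolios. Submission to ICLR, 2027.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33, 2005.

J. Barbier, F. Camilli, M. Mondelli, and Y. Xu. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993, 2024.

H. Bercovici and D. Voiculescu. Free convolution of measures with unbounded support. *Indiana Univ. Math. J.*, 42, 1993.

Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, and H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797, 2026.

B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 2006.

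H. Du, H. Hu, and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.

R. Dudeja, S. Liu, and J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081, 2024.

B. Flury. Two generalizations of the common principal component model. *Biometrika*, 74, 1987.

O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 151, 2011.

F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 121, 1999.

P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 17, 2007.

G. Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. *Allerton Conference*, 2017.

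F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*, 81, 2011.

H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probab. Theory Related Fields*, 131, 2005.

J. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

X. Song, Y. Yang, and C. Ma. Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617, 2026.

V. Tresp. A Bayesian committee machine. *Neural Comput.*, 12, 2000.

M. Wu, Q. Sun, and A. Y. Yang. PCA++: How uniformity induces robustness to background noise in contrastive learning. *NeurIPS*, 2025.

X. Yang, S. Sen, and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.

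Y. Yang and C. Ma. Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336, 2025.

C. Yoon, M. Kim, S. Jung, and J. Ahn. Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123, 2026.

## SUPPLEMENTARY MATERIAL

**Guide to the proofs of the main results.**

- **One record.** Appendix A shows that its posterior score is asymptotically a spectral filter applied to $U$.
- **Coverage and filters.** Appendix B identifies the filter through an exact posterior identity and proves Proposition 3.1.
- **The budget.** Appendix C proves Theorems 3.2 and 4.1.
- **Small channels.** Appendix D proves Theorems 5.1 and 5.2.

For a random $d\times k$ matrix $M$, write $\|M\|_{\mathbb E}=(\mathbb E\|M\|_{\mathrm F}^2/k)^{1/2}$.

## A THE SCORE OF ONE RECORD

We drop the index $e$. Let $K$ bound $\|\Theta\|_{\rm op}$, and put $N=\max_j\|X_j\|_{\rm op}/\sqrt d$. The Gaussian norm bound gives $\mathbb P(N>C_0+t)\le Ce^{-dt^2/C}$ for some constants $C_0,C$.

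### A.1 Spectral limits

**Lemma A.1.** For each integer $l\ge0$, the traces $d^{-1}\operatorname{tr}Y^l$ and $d^{-1}\operatorname{tr}(\Theta Y^l)$ converge in probability to constants, and $U^{\mathrm T}Y^lU$ converges to a constant multiple of $I_k$. The measures in (2) exist and are compactly supported. Moreover, (2) holds in every $L^q$, $q<\infty$, for continuous $\varphi$ of polynomial growth.

*Proof.* Work in an eigenbasis of $\Theta$ that contains the columns of $U$. The entries of $X_j$ are independent, with variance $(\alpha_j+\gamma_j\Theta_{ii})^{-1}$ in row $i$.

In Wick's expansion of $\mathbb E(Y^l)_{ii}$, the leading terms are indexed by finitely many bipartite trees rooted at $i$. Summing over their other vertices gives limits, because the ratios $n_j/d$ and the spectral distribution of $\Lambda$ converge. Hence $\mathbb E(Y^l)_{ii}$ equals a fixed polynomial in the row-$i$ variances, up to an error that is $o(1)$ uniformly in $i$.

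Off-diagonal entries have mean zero by sign symmetry. Every entry has variance $O(1/d)$ by the Gaussian Poincaré inequality. This proves the moment limits. The tail bound on $N$ gives compact support and uniform integrability, and polynomial approximation completes the proof. □

### A.2 Linearizing the score

Let $\Theta_\perp$ and $Y_\perp$ be the compressions of $\Theta$ and $Y$ to $\mathrm{range}(\Pi)$. Given $U$ and the data, the law of $\Theta_\perp$ is its uniform orbit law tilted by $\exp\{-\frac d2\operatorname{tr}(\Theta_\perp Y_\perp)\}$. Write $\overline\Theta$ for its conditional mean, which depends only on $(U,Y_\perp)$. Define the *score*
$$\Psi=(\theta I-\overline\Theta)\,\Pi YU .$$

**Lemma A.2.** The matrix $\overline\Theta$ commutes with $Y_\perp$. For every $\epsilon>0$ there is a deterministic polynomial $g$ with
$$\limsup_d\|U+\Psi-g(Y)U\|_{\mathbb E}\le\epsilon .$$

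*Proof.* **Step 1: an exact identity.** Use an eigenbasis of $Y_\perp$, with eigenvalues $\lambda_i$, and write $\mathbb E'$ for the tilted expectation. The tilted law is invariant under coordinate sign changes. So $\overline\Theta$ is diagonal, with entries $\xi_i\in[-K,K]$.

An infinitesimal rotation in the $(i,j)$ plane changes $\Theta_{ij}$ at rate $\Theta_{jj}-\Theta_{ii}$. It changes $\operatorname{tr}(\Theta_\perp Y_\perp)$ at rate $2(\lambda_i-\lambda_j)\Theta_{ij}$. Integration by parts gives
$$\xi_j-\xi_i=d\,(\lambda_i-\lambda_j)\,\mathbb E'\Theta_{ij}^2.\tag{9}$$
In particular, $\xi_i$ is a nonincreasing function of $\lambda_i$.

**Step 2: approximation by a step function.** Partition $\mathbb R$ into intervals of length $\delta$ whose endpoints are not atoms of $\mu$. Suppose an interval $J$ contains $n_J\ge1$ eigenvalues. Let $\bar\xi_J$ and $o_J$ be the mean and the oscillation of the corresponding $\xi_i$. Since $\sum_j\Theta_{ij}^2\le K^2$, equation (9) gives
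$$\sum_{\lambda_i\in J}|\xi_i-\bar\xi_J|\le\frac1{n_J}\sum_{\lambda_i,\lambda_j\in J}|\xi_i-\xi_j|\le d\delta K^2 .$$
Monotonicity gives $\sum_Jo_J\le2K$. Therefore
$$\frac1d\sum_J\sum_{\lambda_i\in J}(\xi_i-\bar\xi_J)^2\le\delta K^2\sum_Jo_J\le2K^3\delta.\tag{10}$$

**Step 3: the steps are asymptotically deterministic.** Compression changes the normalized traces in Lemma A.1 by $o(1)$. For any function $\varphi$,
$$|\operatorname{tr}\{\Theta_\perp\varphi(Y_\perp)\}|\le K\operatorname{tr}|\varphi|(Y_\perp).$$
Approximating $\mathbf 1_J$ by polynomials in $L^1(\mu)$ thus shows that $d^{-1}\operatorname{tr}\{\Theta_\perp\mathbf 1_J(Y_\perp)\}$ converges in $L^1$ to a constant. So does its conditional mean $n_J\bar\xi_J/d$.

Also $n_J/d\to\mu(J)$. Hence $\bar\xi_J$ has a deterministic limit on each of the finitely many intervals with $\mu(J)>0$. The other intervals together contain $o_p(d)$ eigenvalues. Choose a polynomial $f$ within $\sqrt\delta$ of the limiting step function in $L^2(\mu)$. With (10),
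$$\limsup_d\ \mathbb E\,d^{-1}\|\overline\Theta-f(Y_\perp)\|_{\mathrm F}^2\le C\delta,\tag{11}$$
where $C$ does not depend on $\delta$.

**Step 4: application to the signal.** Condition on $U$ and the matrices $\Pi X_j$. This fixes $\overline\Theta$ and $Y_\perp$, while the entries of $U^{\mathrm T}X_j$ remain independent centered Gaussians. Each column of $\Pi YU$ is then centered Gaussian, with covariance at most $CN^2I/d$. By (11) and the tail bound on $N$,
$$\limsup_d\|\{\overline\Theta-f(Y_\perp)\}\Pi YU\|_{\mathbb E}^2\le C'\delta,$$
with $C'$ independent of $\delta$.

The matrix $U+\{\theta I-f(Y_\perp)\}\Pi YU$ is a fixed linear combination of the matrices $(\Pi Y)^lU$. For any polynomial $q$, Lemma A.1 gives
$$\Pi Yq(Y)U=Yq(Y)U-\Big(\int xq(x)\,\nu(dx)\Big)U+o(1),$$
with an error that tends to zero in every moment. By induction, each $(\Pi Y)^lU$ equals a deterministic polynomial in $Y$ applied to $U$, up to such an error. Taking $\delta$ small proves the lemma. □

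## B THE POSTERIOR IDENTITY AND THE OPTIMAL FILTER

### B.1 Integration by parts

**Lemma B.1.** Take any subset of the records, and let $\Psi$ be the sum of their scores. For every bounded symmetric matrix $F$ that is a function of these records,
$$\frac1k\,\mathbb E\operatorname{tr}\{U^{\mathrm T}F(U+\Psi)\}=\frac1d\,\mathbb E\operatorname{tr}F.\tag{12}$$

*Proof.* Fix the records. The posterior density of $P$ is proportional to the smooth function $Z=\prod_eZ_e$, where $Z_e(P)$ is the average of $\exp\{-\frac d2\operatorname{tr}(\Theta_eY_e)\}$ over $O_e$.

For a skew matrix $A$, let $\partial_A$ differentiate along $P\mapsto e^{tA}Pe^{-tA}$, and write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Since $\overline\Theta_e$ commutes with the compression of $Y_e$,
$$[\theta_eP+\overline\Theta_e,\,Y_e]=U\Psi_e^{\mathrm T}-\Psi_eU^{\mathrm T}.$$
Consequently,
$$\partial_A\log Z=-\frac d2\sum_e\operatorname{tr}\big(A[\theta_eP+\overline\Theta_e,Y_e]\big)=-d\,\langle\Psi U^{\mathrm T},A\rangle .$$

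Let $f(P)=\operatorname{tr}(FP)$, so that $\partial_Af=2\langle FP,A\rangle$. By invariance of the prior, $\partial_A^2f+\partial_Af\,\partial_A\log Z$ has posterior mean zero. Sum this over $A=e_ie_j^{\mathrm T}-e_je_i^{\mathrm T}$, $i<j$.

The identities $\sum A^2=-(d-1)I$ and $\sum APA=P-kI$ give
$$\sum\partial_A^2f=2k\operatorname{tr}F-2d\operatorname{tr}(U^{\mathrm T}FU).$$
The identities $\sum\langle M,A\rangle\langle M',A\rangle=\langle M,M'-M'^{\mathrm T}\rangle$ and $U^{\mathrm T}\Psi=0$ give
$$\sum\partial_Af\,\partial_A\log Z=-2d\operatorname{tr}(U^{\mathrm T}F\Psi).$$
Adding the two sums and taking expectations proves (12). □

### B.2 Effective coverage

*Proof of Proposition 3.1.* Apply (12) to one record, with $F=\varphi(Y)$ and $\varphi$ bounded and continuous. For the polynomial $g$ of Lemma A.2, Cauchy–Schwarz gives
$$\Big|\int\varphi g\,d\nu-\int\varphi\,d\mu\Big|\le\epsilon\|\varphi\|_{L^2(\nu)} .$$
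Thus $\varphi\mapsto\int\varphi\,d\mu$ is bounded on $L^2(\nu)$. It follows that $\mu=h\nu$ with $h\in L^2(\nu)$, and that $\|g-h\|_{L^2(\nu)}\le\epsilon$. Since $\epsilon$ is arbitrary, every continuous $\varphi$ of polynomial growth satisfies
$$\limsup_d\|U+\Psi-\varphi(Y)U\|_{\mathbb E}\le\|\varphi-h\|_{L^2(\nu)}.\tag{13}$$

Put $M(t)=\int(h+t)^{-1}d\nu$. At $t=t(R)>0$ we have $R=1-tM(t)$, so
$$1-c(R)=\frac1{M(t)}-t=\frac{\int th/(h+t)\,d\nu}{\int t/(h+t)\,d\nu}.\tag{14}$$
The derivative of (14) in $t$ is $M(t)^{-2}\int(h+t)^{-2}d\nu-1$. By Cauchy–Schwarz it is positive unless $h$ is constant, in which case $h=1$ and $c=0$.

Expression (14) tends to $\int h\,d\nu=1$ as $t\to\infty$, and to $1/\int h^{-1}d\nu$ as $t\to0$. The latter limit is zero when $\nu(h=0)>0$. This proves the claims on continuity, monotonicity and endpoints.

Finally, every eigenvector of $\Theta$ with eigenvalue $\theta$ has the same expected spectral measure under $Y$ as a signal direction. If such eigenvectors form a fraction $1-p$, then $\mu\ge(1-p)\nu$, so $h\ge1-p$. Equation (14) gives $c\le p$. □

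### B.3 Smoothed and empirical filters

Let $\rho_e$ be the law of $h_e(x)$ for $x\sim\mu_e$. Along a sequence of dimensions, call the matrices $G_e$ *admissible* if:

1. $G_e\succeq0$ is an orthogonally equivariant function of $Y_e$;
2. $\|G_eU-U-\Psi_e\|_{\mathbb E}\to0$;
3. the spectral distribution of $G_e$ converges weakly in probability to $\rho_e$.

**Lemma B.2.** Let $\eta_j\to0$. The matrices of Section 4, with smoothing $\eta_j$ in dimension $d_j$, are admissible whenever $d_j$ grows sufficiently fast.

*Proof.* Property 1 is immediate. We first show that $h^\eta\to h$ in $L^2(\nu)$. We have $h^\eta=T_\eta h$, where $T_\eta\varphi(x)$ is the average of $\varphi(x')$ under weights proportional to $\nu(dx')/\{(x'-x)^2+\eta^2\}$.

This kernel is a mixture of indicators of intervals centered at $x$. Hence $|T_\eta\varphi|$ is at most the centered $\nu$-maximal function of $\varphi$, and that maximal operator is bounded on $L^2(\nu)$. Also, $\liminf_{\delta\to0}\nu[x-\delta,x+\delta]/\delta>0$ for $\nu$-almost every $x$. Both facts hold for every finite measure on $\mathbb R$ (Mattila, 1995, Chapter 2).

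At such $x$ the total weight diverges as $\eta\to0$, while the weight outside any neighborhood of $x$ stays bounded. So $T_\eta\varphi\to\varphi$ in $L^2(\nu)$ for bounded continuous $\varphi$. Density and the maximal inequality extend this to $h$. In addition,
$$\int|h^\eta-h|\,d\mu\le\|h^\eta-h\|_{L^2(\nu)}\|h\|_{L^2(\nu)}\to0 .$$
Each $h^\eta$ is bounded and continuous, so (13) and (2) give properties 2 and 3.

For a one-sample record we may replace $Y$ by $\widehat S$. The two differ by a convergent positive scalar, which leaves $\rho_e$ unchanged. For nonreal $z$, quadratic forms of $(\widehat S-z)^{-1}$ in fixed unit vectors are asymptotically those of $[\{1-y-yzm_\mu(z)\}\Sigma-z]^{-1}$ (Rubio & Mestre, 2011; see also Ledoit & Péché, 2011). Thus $-1/\zeta(z)\to m_\nu(z)$.

Since $\widehat S\succeq0$, we have $\operatorname{Im}\zeta\ge\eta$. For fixed $\eta$, it follows that $\widehat h^\eta\to h^\eta$ locally uniformly in probability, and that $0\le\widehat h^\eta(x)\le C_\eta(1+x^2)$. Therefore $\|\widehat h^\eta(\widehat S)-h^\eta(\widehat S)\|_{\rm op}\to0$ in $L^2$, and the same conclusions hold. □

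## C THE CHANNEL BUDGET: PROOFS

Throughout this appendix the $G_e$ are admissible and $H$ is given by (6). By property 2, $\|HU-U-\sum_e\Psi_e\|_{\mathbb E}\to0$. Lemma B.1 therefore gives
$$\sup_F\Big|\frac1k\mathbb E\operatorname{tr}(U^{\mathrm T}FHU)-\frac1d\mathbb E\operatorname{tr}F\Big|\longrightarrow0,\tag{15}$$
where the supremum is over *all* symmetric functions $F$ of the data with $\|F\|_{\rm op}\le1$.

Let $A_e$ be the compression of $G_e$ to $\mathrm{range}(\Pi)$. Given $U$, the $A_e$ are independent and orthogonally invariant, with limiting spectra $\rho_e$. Such matrices are asymptotically free (Collins & Śniady, 2006). Unbounded spectra are handled by truncation, the rank inequality, and weak continuity of free convolution (Bercovici & Voiculescu, 1993). Hence the spectral distribution of $H$ converges in probability to $\rho$, the translate of $\rho_1\boxplus\cdots\boxplus\rho_L$ by $-(L-1)$.

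### C.1 A lower bound for every estimator

Taking $F=\mathbf 1_{(-\infty,\delta)}(H)$ in (15) gives $\rho(-\infty,\delta)\le\delta$ for every $\delta>0$. So $\rho$ is carried by $(0,\infty)$.

Let $\delta>0$ not be an atom of $\rho$, and put $E_\delta=\mathbf 1_{(\delta,\infty)}(H)$. Apply (15) to the function $x^{-1}\mathbf 1_{x>\delta}$ of $H$. This gives
$$\frac1k\mathbb E\|E_\delta U\|_{\mathrm F}^2\longrightarrow R(\delta):=\int_{x>\delta}\frac{\rho(dx)}x.\tag{16}$$
As $\delta\downarrow0$, $R(\delta)$ increases to $R_H:=\int x^{-1}\rho(dx)$, and $R_H\le1$.

Now let $\widehat P$ be any estimator, and take
$$F=2\int_0^\infty e^{-tH}E_\delta\widehat PE_\delta\,e^{-tH}\,dt .$$
Then $\|F\|_{\rm op}\le1/\delta$, $0\le\operatorname{tr}F\le k/\delta$, and $FH+HF=2E_\delta\widehat PE_\delta$. It follows that $\operatorname{tr}(U^{\mathrm T}FHU)=\|\widehat PE_\delta U\|_{\mathrm F}^2$. By (15), the expectation of this quantity tends to zero, uniformly over estimators.

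We have $\ell(\widehat P,P)=k-\|\widehat PU\|_{\mathrm F}^2$ and
$$\|\widehat PU\|_{\mathrm F}\le\|(I-E_\delta)U\|_{\mathrm F}+\|\widehat PE_\delta U\|_{\mathrm F}.$$
Using (16) and then letting $\delta\downarrow0$ yields
$$\liminf_d\ \inf_{\widehat P}\ \mathbb E\,\ell(\widehat P,P)/k\ge R_H.\tag{17}$$

### C.2 Evaluating the bound

**Lemma C.1.** $R_H=R_*$.

*Proof.* Put $c_{\rm tot}=\sum_ec_e$ and $R_{\min}=\min_eR_e$. By Proposition 3.1, $c_{\rm tot}$ is continuous, starts at zero, and is strictly increasing on $(0,R_{\min})$. If $R_e<1$, then $c_e(R_e)=1$, and another informative record makes $c_{\rm tot}(R_e)>1$. Therefore $0<R_*\le R_{\min}$, and
$$R_*<1\quad\Longrightarrow\quad R_*<R_{\min}\ \text{ and }\ c_{\rm tot}(R_*)=1.\tag{18}$$

For $0<R<R_H$, define $t_H(R)>0$ by $\int\{x+t_H(R)\}^{-1}\rho(dx)=R$. Then $t_H(R)\to0$ as $R\uparrow R_H$.

The Voiculescu transform of a probability measure $\pi$ is $F_\pi^{-1}(w)-w$, where $F_\pi=-1/m_\pi$. It is additive under free convolution on a truncated cone about the imaginary axis (Bercovici & Voiculescu, 1993). If $\pi$ is carried by $[0,\infty)$, then $F_\pi(z)/z\to1$ at infinity, uniformly outside any sector about the positive axis. The transform and its additivity thus extend analytically to large negative $w$.

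At $w=-1/R$, the transform of $\rho_e$ equals $1/R-t_e(R)$. For small $R$ we obtain
$$1/R-t_H(R)=\sum_e\{1/R-t_e(R)\}-(L-1).$$
By (3), this is
$$t_H(R)=(1/R-1)\{1-c_{\rm tot}(R)\}.\tag{19}$$
Both sides are real analytic on $(0,\min\{R_H,R_{\min}\})$, so (19) holds on that whole interval.

If $R_H<R_*$, let $R\uparrow R_H$. The left side of (19) tends to zero, while the right side has a positive limit. If $R_H>R_*$, then (18) applies. At $R=R_*$ the left side is positive and the right side is zero. Both cases are impossible. □

### C.3 A spectral gap

Eigenvalues are numbered in increasing order.

**Lemma C.2.** If $R_*<1$, there is $\delta_0>0$ such that $\lambda_{k+1}(H)>\delta_0$ with probability tending to one.

*Proof.* By (18), choose $R\in(R_*,R_{\min})$. Then each $t_e=t_e(R)$ is positive, and
$$\Delta:=(L-1)(1/R-1)-\sum_et_e=(1/R-1)\{c_{\rm tot}(R)-1\}>0 .$$

**A free inequality.** Let $a_e\ge0$ be bounded free variables with $\langle\Omega,(a_e+t_e)^{-1}\Omega\rangle\le R'$. Realize them on the free product of Hilbert spaces $(\mathcal H_e,\Omega_e)$, with vacuum $\Omega$. Let $Q_e$ project onto the span of $\Omega$ and the words not beginning with the letter $e$.

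The product space factors as $\mathcal H_e\otimes\mathrm{range}(Q_e)$. The variable $a_e$ acts on the first factor, and $Q_e$ projects that factor onto $\Omega_e$. Cauchy–Schwarz in $\mathcal H_e$ gives $a_e+t_e\succeq Q_e/R'$. A word has only one first letter, so $\sum_eQ_e\succeq(L-1)I$. Hence
$$\sum_ea_e\succeq\Big\{\frac{L-1}{R'}-\sum_et_e\Big\}I.\tag{20}$$

**Transfer to matrices.** The $A_e$ may have outlying eigenvalues, so we compare them from below with functions of Gaussian orthogonal ensemble (GOE) matrices. Let $\Phi$ be the semicircle distribution function. Let $q_e$ be the quantile function of $\rho_e$, extended by zero on $(-\infty,0]$. For $\kappa>0$, put
$$\varphi_e(x)=\Big(\frac1\kappa\int_\kappa^{2\kappa}q_e\{\Phi(x)-t\}\,dt-\kappa\Big)_+ .$$
This function is bounded and continuous. As $\kappa\to0$, its law under the semicircle distribution tends to $\rho_e$.

By orthogonal invariance, we can couple the $A_e$ with independent GOE matrices $W_e$ of size $d'=d-k$ that have the same ordered eigenvectors. Weak convergence of the spectra implies that, with probability tending to one, for all $i$,
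$$\Phi\{\lambda_i(W_e)\}\le i/d'+\kappa/2,\qquad q_e(i/d'-\kappa/2)\le\lambda_i(A_e)+\kappa .$$
Since $A_e\succeq0$, these inequalities give $A_e\succeq\varphi_e(W_e)$.

The norm of any polynomial in independent GOE matrices converges to its norm in free semicircular variables (Schultz, 2005). By uniform approximation of the $\varphi_e$, the smallest eigenvalue of $\sum_e\varphi_e(W_e)$ converges to the bottom of the spectrum of the corresponding free sum.

Because $t_e>0$, inequality (20) applies to that sum with $R'\to R$ as $\kappa\to0$. For small $\kappa$, the min–max principle then gives, with probability tending to one,
$$\lambda_{k+1}(H)\ge\lambda_1\Big(\sum_eA_e\Big)-(L-1)>\Delta/2 .\qquad\square$$

### C.4 Completion of the proofs

*Proof of Theorems 3.2 and 4.1.* By Lemma B.2, every sequence of dimensions has a subsequence with admissible filters. Equation (17) and Lemma C.1 therefore give the lower bound $R_*$ in (4).

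Next, let $\widehat P$ be the bottom-$k$ projector of $H$ along an admissible sequence. If $R_*=1$, its risk is trivially at most $R_*$. Otherwise choose $\delta<\delta_0$ as in (16). Lemma C.2 gives $\widehat P\succeq I-E_\delta$ with probability tending to one, and on that event $\ell(\widehat P,P)\le\|E_\delta U\|_{\mathrm F}^2$. By (16), the limiting risk is at most $R(\delta)\le R_*$.

If Theorem 4.1 failed, there would be $\epsilon>0$ and $\eta_j\to0$ such that, for each $j$, the risk of $\widehat P_{\eta_j}$ exceeds $R_*+\epsilon$ in arbitrarily large dimensions. Lemma B.2 would then produce an admissible sequence with this property, a contradiction. This proves Theorem 4.1, and hence (4).

If $R_*<1$, then (18) and strict monotonicity give $c_{\rm tot}(1-)>1$. The converse is immediate. Proposition 3.1 now gives (5). □

## D SMALL CHANNELS: PROOFS

### D.1 The limiting coverage

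*Proof of Theorem 5.1.* The source means are uninformative, so consider one contrast and its sample covariance. Its spectrum is $\mu=(1-p)\nu+p\nu'$, where $\nu'$ is the limiting spectral measure of a changed direction. Thus $h=1-p+V$, with $V=p\,d\nu'/d\nu$.

Let $\underline m(z)=ym_\mu(z)-(1-y)/z$. The resolvent limit quoted in Lemma B.2 gives
$$m_\nu=-\frac1{z(1+\underline m)},\qquad m_{\nu'}=-\frac1{z\{1+(1+\tau)\underline m\}}.\tag{21}$$
Since $\underline m>0$ on the negative axis, $V\le p$ at any atom at zero.

On $(0,\infty)$, the measure $\mu$ has a density and $\underline m$ has continuous boundary values. Where the density is positive, these values are nonreal and satisfy (Silverstein & Choi, 1995)
$$x=-\frac1{\underline m}+y\Big\{\frac{1-p}{1+\underline m}+\frac{p(1+\tau)}{1+(1+\tau)\underline m}\Big\}.$$
Put $w=1+1/\underline m$. The densities in (21), the imaginary part of the last equation, and the equation itself give
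$$V=\frac{p(1+\tau)|w|^2}{|w+\tau|^2},\qquad|w|^2=y\{1-p+(1+\tau)V\},$$
$$x=(1-w)\Big\{1-\frac{y(1-p)}w-\frac{yp(1+\tau)}{w+\tau}\Big\}.$$
As $p\to0$ there are two cases, with errors uniform in $x$.

- If $|w+\tau|\ge p^{1/4}$, then $V=O(p^{1/2})$ and $|w|^2=y+o(1)$. Consequently $x\le(1+\sqrt y)^2+o(1)$.
- If $|w+\tau|<p^{1/4}$, then $V=(\tau^2-y)/\{y(1+\tau)\}+o(1)$. The first identity gives $p/|w+\tau|=O(p^{1/2})$. Consequently $x=x_0+o(1)$, where $x_0=(1+\tau)(1+y/\tau)$.

If $y\ge\tau^2$, then $V\to0$ uniformly, because $V\ge0$. If $y<\tau^2$, then $x_0>(1+\sqrt y)^2$, and the limit of $V$ in the second case is $s/(1-s)$.

By the rank inequality, $\mu$ tends to the Marchenko–Pastur law as $p\to0$. By (21), $\nu'$ tends to the spectral measure of a single spike of strength $\tau$. For $y<\tau^2$, its only mass above the bulk is an atom of size $s$ at $x_0$ (Paul, 2007). In all cases, therefore, the law of $V$ under $\nu'$ tends to $(1-s)\delta_0+s\,\delta_{s/(1-s)}$.

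Fix $R$ and put $T=1-p+t(R)$. Since $0\le c\le p$, equation (3) gives $T\to1/R$. Moreover,
$$M\{t(R)\}=\int\frac{d\nu}{T+V}=\frac1T\Big(1-p\int\frac{d\nu'}{T+V}\Big).$$
Substitution in (14) yields
$$\frac{c(R)}p=\int\frac V{T+V}\,d\nu'+O(p)\longrightarrow\frac{s^2R}{1-s+sR}.$$
Total coverage therefore tends to $\omega s^2R/(1-s+sR)$. This limit is zero if $s=0$ and strictly increasing in $R$ otherwise. Locating where it reaches one proves (8). □

### D.2 Pooled covariances

*Proof of Theorem 5.2.* Put $J=b-1$ and $W=d^{-1}\sum_{e\le J}X_eX_e^{\mathrm T}$, a multiple of $\widehat S$. The matrix $\widehat D-(J/b)\widehat S$ is the covariance of the source means. It is independent of $(U,W)$, so it suffices to consider estimators based on $W$.

By rotation invariance, $\mathbb E[P\mid W]$ is diagonal in an eigenbasis $(\psi_i)$ of $W$. The expected squared overlap of any estimator is thus at most $\mathbb Eq$, where $q=\max_i(\psi_i^{\mathrm T}U)^2$.

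Write $X_e=(I+\beta P_e)Z_e$, with $Z_e$ standard Gaussian and $2\beta+\beta^2=\tau$, $\beta>0$. Put $W_e^0=Z_eZ_e^{\mathrm T}/d$ and $W^0=\sum_eW_e^0$. Then $W-W^0=\sum_e\Delta_e$, where
$$\Delta_e=\beta(P_eW_e^0+W_e^0P_e)+\beta^2P_eW_e^0P_e .$$

Condition on $U$ and the $Z_e$. The $\Delta_e$ are independent, and $\mathbb EP_e=p_d\Pi$ with $p_d=r/(d-1)$. Let $K_0=\max_e\|W_e^0\|_{\rm op}$. For any fixed vector $g$,
$$\|\mathbb E\Delta_eg\|\le\tau K_0p_d\|g\|,\qquad\mathbb E\|\Delta_eg\|^2\le\tau^2K_0^2p_d\|g\|^2 .$$
Therefore $\mathbb E\|(W-W^0)g\|^2\le\Gamma_d^2\|g\|^2$, where $\Gamma_d^2=\tau^2K_0^2\{(Jp_d)^2+Jp_d\}$. Since $K_0\to(1+y^{-1/2})^2$ in $L^2$,
$$\mathbb E\Gamma_d^2\to\Gamma^2:=\tau^2(1+y^{-1/2})^4(\omega^2+\omega).$$

Let $\mathcal G$ and $\mathcal G^0$ be the resolvents of $W$ and $W^0$ at $x+i\epsilon$. Both $\|\mathcal GU\|^2$ and $\|\mathcal G^0U\|^2$ integrate to $\pi/\epsilon$ over $x\in\mathbb R$. The resolvent identity and Cauchy–Schwarz, with $g=\mathcal G^0U$, give
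$$\limsup_d\ \mathbb E\int|U^{\mathrm T}(\mathcal G-\mathcal G^0)U|\,dx\le\pi\Gamma/\epsilon .$$

The white Wishart matrix $W^0$ is independent of $U$. Its limiting density is $\sqrt{(x_+-x)(x-x_-)}/(2\pi x)$, where $x_\pm=(\sqrt B\pm1)^2$ and $B=J/y\ge4$. This density is at most $4/(\pi\sqrt B)$. Hence $\sup_x\operatorname{Im}U^{\mathrm T}\mathcal G^0U\le4/\sqrt B+o_p(1)$, and this supremum never exceeds $1/\epsilon$.

Consider the interval of radius $\epsilon$ about the eigenvalue that attains $q$. On it, $\operatorname{Im}U^{\mathrm T}\mathcal GU$ has integral at least $\pi q/2$. Thus
$$\frac\pi2\limsup_d\mathbb Eq\le\frac{8\epsilon}{\sqrt B}+\frac{\pi\Gamma}\epsilon .$$
Optimizing over $\epsilon$ gives $\limsup_d\mathbb Eq\le C(\Gamma^2/B)^{1/4}$. Finally, $\Gamma^2/B\le8\tau^2(1+\omega)\,p\,(y+y^{-1})$, which proves the theorem. □
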